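\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\title{A Martingale Proof of the Variance--Susceptibility Bound\\
in the Zero-Field Sherrington--Kirkpatrick Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Tierz's inequality
\[
  2N^2\Var F_N^{\rm off}(\beta)\le\log\chi+(\beta^2-1)(\chi-1),
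  \qquad \chi=N\E\langle R_{1,2}^2\rangle,
\]
for the Sherrington--Kirkpatrick model with Gaussian couplings and no
external field, at every size $N$ and every $\beta>0$. Here
$F_N^{\rm off}$ is the free energy per spin without diagonal couplings
and $R_{1,2}$ is the overlap. We reveal the couplings one site at a time.
The conditional free energy is even in each new row of couplings, so its
variance is controlled by its gradient and its gradient by its Hessian.
A telescoping sum of these two bounds gives the inequality with its exact
constants. The proof uses neither disorder interpolation nor coupled
copies of the system.
\end{abstract}

\section{Introduction}

At zero field, the log-partition function of the Sherrington--Kirkpatrick
(SK) model~\cite{SK} has Gaussian fluctuations of order one when
$\beta<1$~\cite{ALR,CN}. At the critical point $\beta=1$, Chen and
Lam~\cite{CL} bounded its variance by $O((\log N)^2)$, and
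Schertzer~\cite{Sch} by $\frac16\cdot\frac32\log N+O(1)=\frac14\log N+O(1)$.
The asymptotics $\frac16\log N+O(1)$ were obtained by Dey and
Kang~\cite{DK} at $\beta=1-cN^{-1/3}$ with $c>0$, and at $\beta=1$ by Du
and Huang~\cite{DH} and then by Y.~Chen~\cite{Chen}.
Tierz~\cite{T} found a finite-size inequality behind this logarithm. It
bounds the variance in terms of the spin-glass susceptibility at the same
temperature, with no error term. The purpose of this note is to simplify
its proof.

Let $g=(g_{ij})_{1\le i<j\le N}$ be independent standard Gaussian
variables, and set
\[
  H_N^{\rm off}(\sigma)=\frac1{\sqrt N}\sum_{i<j}g_{ij}\sigma_i\sigma_j,
  \qquad
  F_N^{\rm off}(\beta)=\frac1N\log\sum_{\sigma\in\{\pm1\}^N}
     e^{\beta H_N^{\rm off}(\sigma)}.
\]
We write $\langle\cdot\rangle$ for the Gibbs average and $\E$ for the
disorder average. Two independent Gibbs samples have overlap
$R_{1,2}=N^{-1}\sum_i\sigma_i^{(1)}\sigma_i^{(2)}$. With
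$G_{ij}=\langle\sigma_i\sigma_j\rangle$, the susceptibility is
\begin{equation}\label{eq:chi}
  \chi_{\rm SG}(N;\beta):=N\E\langle R_{1,2}^2\rangle
  =\frac1N\sum_{i,j=1}^N\E G_{ij}^2 .
\end{equation}

\subsection{Main results}

\paragraph{Disorder convention.}
The Gaussian orthogonal ensemble (GOE) convention adds
$(2\sqrt N)^{-1}\sum_i g_{ii}$ to the Hamiltonian, with further
independent variables $g_{ii}\sim N(0,2)$. This term has variance $1/2$
and does not involve the spins. The Gibbs measure is therefore unchanged,
and the GOE free energy $F_N$ satisfies
\begin{equation}\label{eq:shift}
  2N^2\Var F_N(\beta)=2N^2\Var F_N^{\rm off}(\beta)+\beta^2 .
\end{equation}

\begin{theorem}[{Tierz~\cite[Theorem~B.2]{T}}]\label{thm:main}
In the Gaussian SK model at zero field, let $N\ge1$, $\beta>0$, and
$\chi=\chi_{\rm SG}(N;\beta)$. Then
\begin{align}
  2N^2\Var F_N^{\rm off}(\beta)&\le\log\chi+(\beta^2-1)(\chi-1),
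     \label{eq:off}\\
  2N^2\Var F_N(\beta)&\le\log\chi+1+(\beta^2-1)\chi.
     \label{eq:goe}
\end{align}
If $\beta<1$, then also
\begin{equation}\label{eq:high}
  2N^2\Var F_N^{\rm off}(\beta)+\beta^2
  =2N^2\Var F_N(\beta)\le-\log(1-\beta^2).
\end{equation}
\end{theorem}

Du and Huang~\cite[Corollary~1.2]{DH2} proved that
$N^{-1/3}\chi_{\rm SG}(N;1)$ converges to a constant
$C_\chi\in(0,\infty)$. Setting $\beta=1$ in Theorem~\ref{thm:main} gives
the following corollary. Only its last assertion uses that limit.

\begin{corollary}[{Tierz~\cite[Theorem~1.2]{T}}]\label{cor:crit}
In the same model, for every $N\ge1$,
\[
  2N^2\Var F_N(1)-1=2N^2\Var F_N^{\rm off}(1)\le\log\chi_{\rm SG}(N;1).
\]
Hence any bound $\chi_{\rm SG}(N;1)\le N^{\gamma+o(1)}$ yields
$N^2\Var F_N(1)\le(\gamma/2+o(1))\log N$. Moreover,
\[
  \limsup_{N\to\infty}\Bigl(N^2\Var F_N^{\rm off}(1)-\frac16\log N\Bigr)
  \le\frac12\log C_\chi ,
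\]
and the same holds for $F_N$ with $\frac12$ added on the right.
\end{corollary}

\subsection{Conceptual summary}

Flipping spin $n$ has the same effect as reversing the signs of all its
couplings. The free energy, conditioned on the couplings among sites
$1,\dots,n$, is therefore an even function of the row $(g_{in})_{i<n}$.
Its gradient in this row consists of conditional two-point functions, and
its Hessian is dominated by a matrix of conditional two-point functions.
The revealed sites are exchangeable, so both are measured by a single
number $\chi_n$, which increases from $\chi_1=1$ to $\chi_N=\chi$.
Comparing the variance with the gradient bounds the $n$-th martingale
increment in terms of $\chi_n$. Comparing the gradient with the Hessian
gives $1-1/\chi_n\le\beta^2(n-1)/N$. The logarithm then arises from
$\sum_n(\chi_n-\chi_{n-1})/\chi_n$.

\subsection{Relation to earlier arguments}

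The proof in~\cite{T} starts from Chatterjee's variance
formula~\cite{Cha}, an integral over pairs of systems with correlated
disorder. A second interpolation, on the edges at one site, gives an
identity for the integrand with two remainders. One remainder is signed
by the Schur product theorem and the other by a Mehler expansion with
unequal correlations. The integral is then split at a cutoff, using
monotonicity in the disorder correlation.

In the proof below, the variance formula is replaced by orthogonality of
martingale increments and the monotonicity by Jensen's inequality. Both
interpolations, the identity, and its remainders are replaced by one
elementary inequality for even functions. We keep three ideas
from~\cite{T}: the sign flip at one site, the domination of the one-site
response by the two-point matrix in the semidefinite order, and the
pairing of a self-consistent susceptibility bound with monotonicity.

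The other ingredients also have precedents. Martingales over rows of the
SK coupling matrix go back to Pastur and Shcherbina~\cite{PS}. The gain of
a factor two in the Gaussian Poincar\'e inequality for even functions is
classical; see, for example,~\cite{CFM}. Spin flips are used to eliminate
Hermite coefficients in~\cite{ChaEA,CKS}. Franz~\cite[Proposition~5]{F}
applies the Poincar\'e inequality to an odd function of one row of
couplings. By induction over subsystems he obtains a susceptibility bound
which at zero field reads $\chi\le(1-\beta^2)^{-1}$ for $\beta<1$. Our
contribution is to apply these tools to the conditional free energies,
where the one sequence $\chi_n$ closes the estimates at every temperature.

\subsection{Proof structure}

Section~\ref{sec:even} proves the Gaussian inequality.
Section~\ref{sec:sk} applies it to each row and sums the results, which
completes the proof of Theorem~\ref{thm:main}. Neither section relies on a
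result about spin glasses. Appendix~\ref{app:coupled}, which the theorem
does not need, recovers the pointwise bound of~\cite{T} for coupled
systems.

\section{The Poincar\'e inequality for even functions}\label{sec:even}

We write $\|A\|^2=\sum_{i,k}A_{ik}^2$ for a matrix $A$.

\begin{lemma}[Variance, gradient, and Hessian]\label{lem:even}
Let $x$ be a standard Gaussian vector in $\R^d$. If $f\in C^2(\R^d)$ has
bounded first and second derivatives and $f(-\,\cdot)=f$, then
\[
  2\Var f(x)\le\E|\nabla f(x)|^2\le\E\|\nabla^2f(x)\|^2 .
\]
\end{lemma}

\begin{proof}
Expand $f=\sum_\alpha c_\alpha h_\alpha$ in orthonormal Hermite
polynomials. By Gaussian integration by parts, the coefficient of
$h_\alpha$ in $\partial_if$ is $\sqrt{\alpha_i+1}\,c_{\alpha+e_i}$.
Using this rule once and twice, Parseval's identity shows that the three
quantities in the statement are
\[
  \sum_{\alpha\ne0}2c_\alpha^2,\qquad
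  \sum_{\alpha\ne0}|\alpha|\,c_\alpha^2,\qquad
  \sum_{\alpha\ne0}|\alpha|(|\alpha|-1)\,c_\alpha^2 .
\]
Since $f$ is even, $c_\alpha=0$ when $|\alpha|=1$. For $k=|\alpha|\ge2$
we have $2\le k\le k(k-1)$.
\end{proof}

\section{SK at every temperature}\label{sec:sk}

Let $N\ge2$, and put $X=NF_N^{\rm off}(\beta)$ and $\eps=\beta^2/N$. Let
$\E_n$ denote conditional expectation given $(g_{ij})_{i<j\le n}$, so that
$\E_1X=\E X$ and $\E_NX=X$. Define $\chi_1=1$ and
\[
  a_n=\E\bigl[(\E_nG_{12})^2\bigr],\qquad \chi_n=1+(n-1)a_n
  \qquad(2\le n\le N).
\]
By symmetry among the first $n$ sites, $\E[(\E_nG_{ij})^2]=a_n$ for all
distinct $i,j\le n$. By Jensen's inequality $a_n$ is nondecreasing in $n$.
Together with~\eqref{eq:chi}, this gives
\begin{equation}\label{eq:mono}
  1=\chi_1\le\chi_2\le\dots\le\chi_N=\chi .
\end{equation}

\begin{proposition}[Revealing one site]\label{prop:row}
For $2\le n\le N$,
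\begin{equation}\label{eq:row}
  2\,\E\bigl[(\E_nX-\E_{n-1}X)^2\bigr]
  \le\eps(\chi_n-1)\le\eps^2(n-1)\chi_n .
\end{equation}
\end{proposition}

\begin{proof}
Write $g=(w,x,y)$, where $w=(g_{ij})_{i<j<n}$, $x=(g_{in})_{i<n}$, and $y$
collects the other couplings. Let $f_w(x)=\E_yX(w,x,y)$. Thus
$f_w(x)=\E_nX$, and its mean over $x$ is $\E_{n-1}X$.

Substituting $-\sigma_n$ for $\sigma_n$ in the partition function gives
$X(w,-x,y)=X(w,x,\tilde y)$, where $\tilde y$ is $y$ with the signs of the
$g_{nk}$, $k>n$, reversed. Since $\tilde y$ and $y$ have the same law,
$f_w$ is even.

For $i,k<n$, differentiation and $\sigma_n^2=1$ give
\[
  \frac{\partial X}{\partial x_i}=\sqrt\eps\,G_{in},
  \qquad
  \frac{\partial^2X}{\partial x_i\partial x_k}
     =\eps\,(G_{ik}-G_{in}G_{kn}).
\]
These derivatives are bounded, so they commute with $\E_y$. The matrix
$(G_{ik}-G_{in}G_{kn})_{i,k<n}$ is the Gibbs covariance of
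$(\sigma_i\sigma_n)_{i<n}$ and is therefore positive semidefinite. So is
the subtracted matrix $(G_{in}G_{kn})_{i,k<n}$. Hence
\begin{equation}\label{eq:derivs}
  \nabla f_w=\sqrt\eps\,(\E_nG_{in})_{i<n},
  \qquad
  0\preceq\nabla^2f_w\preceq\eps\,(\E_nG_{ik})_{i,k<n}.
\end{equation}
If $0\preceq A\preceq B$, then $\|B\|^2-\|A\|^2=\tr[(B-A)(B+A)]\ge0$.
Averaging over $w$ and $x$, and recalling that $G_{ii}=1$, we obtain
\begin{align*}
  \E|\nabla f_w(x)|^2&=\eps(n-1)a_n=\eps(\chi_n-1),\\
  \E\|\nabla^2f_w(x)\|^2&\le\eps^2(n-1)\bigl(1+(n-2)a_n\bigr)
     \le\eps^2(n-1)\chi_n .
\end{align*}
Now apply Lemma~\ref{lem:even} to $f_w$ for each $w$, and average over $w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $N=1$ both sides of~\eqref{eq:off} vanish. For $N\ge2$, the second
inequality in~\eqref{eq:row} says that $1-1/\chi_n\le\eps(n-1)$, that is,
\begin{equation}\label{eq:weight}
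  \eps(N-n+1)\le\beta^2-1+\frac1{\chi_n}.
\end{equation}
Martingale increments are orthogonal. We sum the first inequality
in~\eqref{eq:row}, sum by parts, and use~\eqref{eq:mono}
and~\eqref{eq:weight}:
\begin{align*}
  2\Var X\le\sum_{n=2}^N\eps(\chi_n-1)
  &=\sum_{n=2}^N\eps(N-n+1)(\chi_n-\chi_{n-1})\\
  &\le\sum_{n=2}^N\Bigl(\beta^2-1+\frac1{\chi_n}\Bigr)(\chi_n-\chi_{n-1})
   \le(\beta^2-1)(\chi-1)+\log\chi .
\end{align*}
The last step uses $1-\chi_{n-1}/\chi_n\le\log(\chi_n/\chi_{n-1})$.
This proves~\eqref{eq:off}.

For every $N\ge1$, \eqref{eq:goe} now follows from~\eqref{eq:shift}. If
$\beta<1$, put $u=(1-\beta^2)\chi>0$. The right side of~\eqref{eq:goe}
equals $-\log(1-\beta^2)+(\log u+1-u)$, and $\log u\le u-1$
gives~\eqref{eq:high}.
\end{proof}

\begin{remark}[A second bound]
Inserting $\chi_n-1\le(n-1)a_N$ into the first sum above gives
$2N^2\Var F_N^{\rm off}(\beta)\le\frac12\beta^2(\chi-1)$. This is at least
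as strong as~\eqref{eq:off} when $\beta^2\ge2$.
\end{remark}

\section{Conclusions and outlook}

The variance--susceptibility inequality follows from the single
chain~\eqref{eq:row}, whose middle term serves both to bound the variance
and to limit the growth of $\chi_n$. Zero field is needed for the evenness
of $f_w$. Apart from independence, sign symmetry, and exchangeability, the
Gaussian law enters~\eqref{eq:off} only through Lemma~\ref{lem:even}. That
lemma is thus the step to be replaced for other symmetric couplings.

The paper~\cite{T} also estimates its remainders, studies the gap in the
critical inequality, and treats temperature windows around $\beta=1$.
Those further results draw on critical estimates from the literature.
They play no part in Theorem~\ref{thm:main}, and we have not reproved them.

\appendix

\section{The bound for coupled systems}\label{app:coupled}

Let $g',g''$ be independent copies of $g$. For $0<r\le1$, let
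$\widehat\chi(r)$ be $N$ times the mean squared overlap of two replicas
drawn independently, at inverse temperature $\beta$, from the Gibbs
measures with couplings $\sqrt r\,g+\sqrt{1-r}\,g'$ and
$\sqrt r\,g+\sqrt{1-r}\,g''$. The following inequality is what remains
of~\cite[Proposition~B.1]{T} once its two nonpositive remainders are
dropped.

\begin{proposition}
At zero field, for $N\ge2$, $\beta>0$, and $0<r\le1$,
\[
  \Bigl(1-\beta^2r+\frac{2\beta^2r}N\Bigr)\widehat\chi(r)
  \le1+\frac{\beta^2r}N .
\]
\end{proposition}

\begin{proof}
Evaluate $X$ and $G$ at the couplings $\sqrt r\,g+\sqrt{1-r}\,g'$, and let
$\E'$ average over $g'$. The two systems are independent given $g$, so
$\widehat\chi(r)=1+(N-1)b$ with $b=\E[(\E'G_{12})^2]$.

Regard $f=\E'X$ as a function of $x=(g_{iN})_{i<N}$, with the rest of $g$
fixed. Flipping $\sigma_N$ and the signs of $(g'_{iN})_{i<N}$ shows that
$f$ is even. By the chain rule, $f$ satisfies~\eqref{eq:derivs} with $n$,
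$\E_n$, $\eps$ replaced by $N$, $\E'$, $r\eps$. The second inequality of
Lemma~\ref{lem:even}, averaged over the rest of $g$, gives
\[
  r\eps(N-1)b\le(r\eps)^2(N-1)\bigl(1+(N-2)b\bigr).
\]
After division by $r\eps$ this reads
$\widehat\chi(r)-1\le r\eps\bigl(1+(N-2)\widehat\chi(r)\bigr)$, which is
the claim.
\end{proof}

\end{document}
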